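# Multiple Access Channels with Generalized Feedback: A Larger Secrecy Region, and a Constant Gap When the Weaker User Has a Good Link to Its Partner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users who overhear each other send confidential messages to a common receiver while an eavesdropper listens. We derive a region that is achievable with strong secrecy and contains the partial decode-and-forward region of Tang, Liu, Spasojević and Poor. On a ternary channel it equals the secrecy capacity region, whereas the earlier region falls short even with channel prefixing. For the real Gaussian model with independent noises we also derive an outer bound. The bounds differ by at most an absolute constant whenever the user who is weaker at the receiver reaches its partner at least as well as it reaches the receiver. There is no other condition on the gains or powers.

## I. Introduction

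Transmitters that overhear each other can share more than their messages. They can share randomness for jamming, and they can work out much of what the receiver and the eavesdropper have observed. Decode-and-forward leaves these opportunities unused.

The *multiple access channel with generalized feedback and confidential messages* (MAC-GF-CM) was introduced by Tang, Liu, Spasojević and Poor [1], building on the wiretap channel [2], [3] and on the MAC with generalized feedback [4]. Their main theorem is a partial decode-and-forward inner bound under weak secrecy, with no converse. Related work treats relays [5], conferencing [6], cribbing [7], noiseless output feedback [8], and a single user with generalized feedback [9].

For the Gaussian channel without feedback, Xie and Ulukus [10] found the secure degrees of freedom for almost all gains by real interference alignment. Li and Chen [11] studied jamming with common randomness supplied in advance. Without an eavesdropper, Tuninetti [12] found the capacity region of the Gaussian cooperative MAC to within a constant gap. We know of no earlier result of that kind for the two-user Gaussian MAC-GF-CM.

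In this work we strictly enlarge the region of [1] and strengthen its secrecy criterion. We then show that the new region, evaluated with Gaussian codebooks, is optimal to within an absolute constant if the weaker user's link to its partner is at least as strong as its direct link. No exceptional set of gains is removed. If that link is weaker but nonzero, the gap increases by at most the logarithm of the ratio of the two gains.

Section II gives the model and Section III the inner bound. Section IV compares it with earlier bounds, and Section V treats Gaussian channels. The remaining proofs are in the Appendix.

## II. System Model

The channel $p(y_1,y_2,y,z|x_1,x_2)$ is memoryless. Throughout, $(i,j)$ is $(1,2)$ or $(2,1)$, logarithms are binary, and $[x]^+=\max\{x,0\}$.

The messages $W=(W_1,W_2)$ are independent and uniform, with rates $R_1,R_2$. At time $t$, user $i$ sends a function of $W_i$, its private randomness and $Y_i^{t-1}$. The users share no randomness in advance. The receiver estimates $W$ from $Y^n$, and the eavesdropper knows the code and observes $Z^n$.

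Let $\mathcal C$ be the closure of the set of rate pairs attainable with vanishing error probability and $I(W;Z^n)/n\to0$. This is the criterion of [1]. Let $\mathcal C_s\subseteq\mathcal C$ be the region under the strong criterion $I(W;Z^n)\to0$. Our inner bounds hold for $\mathcal C_s$ and our outer bounds for $\mathcal C$.

## III. Discrete Memoryless Channels

Choose finite-valued auxiliary variables with joint law
$$P_QP_UP_{S|U}\prod_{i=1}^2P_{V_iT_i|U}\,P_{A_i|USV_i}\,P_{\Xi_i},$$
and put $O_i=(U,S,V_i,T_i,A_i,\Xi_i)$. Choose the following functions:

- $X_1$ of $O_1$, and $X_2$ of $(O_2,Q)$;
- $G$ of $(U,V_1,V_2,T_2)$;
- $K_i$ of $(O_i,V_j,A_j,Y_i)$.

For $\mathcal J\subseteq\{1,2\}$ write $T_{\mathcal J}=(T_i)_{i\in\mathcal J}$, and likewise $K_{\mathcal J}$. Put
$$D_{\mathcal J}=(U,V_1,V_2,T_{\mathcal J}),\quad D^+_{\mathcal J}=(D_{\mathcal J},S,A_1,A_2),\quad D=D_{\{1,2\}},\quad \tilde Z=(Z,G,Q).$$
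Assign the rates $r_{ij},r_{i0},\tilde r_i$ to $V_i,T_i,A_i$, and let
$$r(D_{\mathcal J})=r_{12}+r_{21}+\sum_{i\in\mathcal J}r_{i0},\qquad r(D^+_{\mathcal J})=r(D_{\mathcal J})+\tilde r_1+\tilde r_2 .$$

**Theorem 1 (Decode, Jam and Forward).** *Suppose that nonnegative numbers $r_{ij},r_{i0},\tilde r_i,\kappa_i,\rho,\lambda$ satisfy*
$$\tilde r_i\le I(A_i;Y_j|V_i,O_j,Q),\qquad r_{ij}+\tilde r_i\le I(V_i,A_i;Y_j|O_j,Q),\tag{1a}$$
$$r_{i0}\le I(T_i;Y|D_{\{j\}},Q),\qquad r_{10}+r_{20}\le I(T_1,T_2;Y|D_\varnothing,Q),\tag{1b}$$
$$r(D)\le I(D;Y|Q)+\min\{\rho,H(G|Y,Q)\},\tag{1c}$$
$$\rho\le I(Q;Y),\quad\text{and}\quad\rho\le I(Q;Y_1|O_1)\ \text{ unless } r_{21}=\tilde r_2=0,\tag{1d}$$
$$\kappa_i\le r_{ij}+r_{i0},\tag{1e}$$
*and, for all $\mathcal I\subseteq\mathcal J\subseteq\{1,2\}$ and $\mathcal S\in\{D_{\mathcal J},D^+_{\mathcal J}\}$,*
$$\sum_{i\in\mathcal I}\kappa_i\le\lambda+r(\mathcal S)+H(K_{\mathcal I}|\mathcal S)-I(\mathcal S,K_{\mathcal I};\tilde Z).\tag{1f}$$
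*Then the pair*
$$R_i=\big[\kappa_i-H(K_i|D,Y,Q)-\lambda\big]^+,\qquad i=1,2,$$
*lies in $\mathcal C_s$. The same holds for real-valued variables under power constraints $P_i$, provided that $\mathsf EX_i^2<P_i$, that $G,K_1,K_2$ are discrete with finite entropy, and that the mutual informations above are finite.*

The variables $U,V_i,T_i$ are the resolution, cooperative and private layers of [1], and $\Xi_i$ is local prefixing noise. Three mechanisms are added.

1. The layer $A_i$ carries randomness that the partner decodes and the receiver does not. It replenishes a secret seed for the common jamming signal $S$. This combines artificial noise [13], [11] with randomness recycling [7].
2. The variable $K_i$ is a source of secret key shared with the receiver, following Ahlswede and Cai [14] and [8], [9].
3. User 2 forwards a hash of $G^n$ on the public layer $Q$. This is hash-and-forward [15]. It costs little secrecy when the eavesdropper nearly knows $G$ already.

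The parameter $\lambda$ is a leakage rate that an outer code removes.

## IV. Some Implications of the Results

### A. Partial Decode-and-Forward

Take a point of [1, Theorem 1], with message rates $R_{ij},R_{i0}$ and randomization rates $\tilde R_{ij},\tilde R_{i0}$. Set $T_i=X_i$ and make $S,A_i,\Xi_i,Q,G,K_i$ constant. Put
$$r_{ij}=R_{ij}+\tilde R_{ij},\quad r_{i0}=R_{i0}+\tilde R_{i0},\quad \kappa_i=R_i,\quad\tilde r_i=\rho=\lambda=0 .$$
Conditions (1a)–(1e) follow from the decoding conditions of [1]. There the four randomization rates sum to $I(X_1,X_2;Z)$ and satisfy $\sum_{i\notin\mathcal J}\tilde R_{i0}\le I(X_1,X_2;Z|D_{\mathcal J})$. Hence $r(D_{\mathcal J})-\sum_{i\in\mathcal J}R_i\ge I(D_{\mathcal J};Z)$, which gives (1f).

Thus the region of [1] lies in $\mathcal C_s$. Letting $X_i$ be a function of $(T_i,\Xi_i)$ covers its version with channel prefixing as well.

### B. A Ternary Channel

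**Theorem 2 (Strict Improvement).** *Over $\mathbb Z_3$, let $Y=X_1+X_2$, $Z=X_1-X_2$, $Y_1=X_2$ and $Y_2=X_1$. With rates in units of $\log3$,*
$$\mathcal C_s=\mathcal C=\{R_1,R_2\ge0:\ 2R_1+R_2\le1,\ R_1+2R_2\le1\}.$$
*Theorem 1, applied to blocks of at most three channel uses and with time sharing, attains this region, whose largest sum rate is $2/3$. The region of [1, Theorem 1], even with channel prefixing, has sum rate at most $3/5$.*

## V. Gaussian Channels

Consider the real-valued Gaussian model of [1]:
$$Y_j=\sqrt{h_{ij}}X_i+N_{ij},\qquad Y=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N,\qquad Z=\sqrt{g_1}X_1+\sqrt{g_2}X_2+N'.$$
The four noises are independent and standard normal, and user $i$ has average power constraint $P_i$. Define
$$a_i=\sqrt{h_iP_i},\qquad c_i=\sqrt{h_{ij}P_i},\qquad \nu=\max\Big\{1,\ \max_i\frac{g_iP_i}{\max\{1,a_i^2,c_i^2\}}\Big\},$$
$$b_i=\sqrt{g_iP_i/\nu},\qquad\Delta=a_1b_2-a_2b_1 .$$
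Up to a constant factor, $\nu$ is the noise power that the users can create at the eavesdropper without disturbing anyone else. With $C(x)=\frac12\log(1+x)$, put
$$\Gamma_i(x,y)=C\Big(\frac{y+c_i^2}{1+x}\Big)+0.53 .$$

**Theorem 3 (Outer Bound).** *For all gains and powers, every pair in $\mathcal C$ satisfies, for both choices of $(i,j)$,*
$$R_i\le\Gamma_i(0,a_i^2),\tag{2a}$$
$$R_i\le\Gamma_i(b_i^2,a_i^2)+\Gamma_j(0,b_j^2),\tag{2b}$$
$$R_1+R_2\le\Gamma_i(b_i^2,a_i^2)+\Gamma_j(0,a_j^2+b_j^2),\tag{2c}$$
$$2R_i+R_j\le\Gamma_i(b_i^2,a_i^2)+\Gamma_j(a_j^2,b_j^2)+C\big((a_1+a_2)^2\big),\tag{2d}$$
$$R_1+R_2\le C\Big(\frac{2a_1^2+2a_2^2+4\Delta^2}{1+2b_1^2+2b_2^2}\Big).\tag{2e}$$

**Theorem 4 (Constant Gap).** *There is an absolute constant $c_0$ with the following property. Label the users so that $h_1P_1\le h_2P_2$, and assume $h_{12}>0$. If a nonnegative pair $(R_1,R_2)$ satisfies (2a)–(2e), then*
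$$\big([R_1-c]^+,[R_2-c]^+\big)\in\mathcal C_s,\qquad c=c_0+\log\max\{1,h_1/h_{12}\}.$$
*In particular, $c=c_0$ whenever $h_{12}\ge h_1$.*

The reverse gain $h_{21}$ is arbitrary and may be zero. The eavesdropper may be stronger than the receiver, and the channel matrix may be singular or nearly so. The condition $h_{12}\ge h_1$, $h_{21}\ge h_2$ of [1, Theorem 5] is a special case.

*Remark 1:* We have not computed $c_0$, so Theorem 4 gives no numerical guarantee at low power. We do not obtain a gap that is uniform as $h_{12}/h_1\to0$.

As an example, fix gains with $0<h_1\le h_2$, with $g_1,g_2,h_{12}>0$, and with $h_1g_2\ne h_2g_1$. Let $P_1=P_2=P\to\infty$. Then $\Gamma_i(b_i^2,a_i^2)$ and $\Gamma_j(a_j^2,b_j^2)$ stay bounded, and the right sides of (2a)–(2c) and (2e) are $\frac12\log P$ plus bounded terms. Up to a gap independent of $P$, the secrecy capacity region is therefore
$$2R_1+R_2\le\tfrac12\log P,\qquad R_1+2R_2\le\tfrac12\log P .$$
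Without feedback, [10] attains these degrees of freedom for almost all gains. With feedback they hold for every such choice of gains, with bounded loss.

For the gains $h_1=h_2=0.6$, $g_1=0.2$, $g_2=0.1$ used in [1], and any $h_{12}>0$, the secrecy sum capacity is $\frac13\log P+O(1)$. The Gaussian region of [1, Theorem 3] never exceeds the sum rate $\frac12\log6$.

## Appendix

We use the following continuity bound [16]. If $W$ takes $M$ values and the law of $(W,Z)$ is within total variation $\tau$ of a product law, then
$$I(W;Z)\le2\tau\log M+(1+\tau)\,h_{\rm b}\big(\tau/(1+\tau)\big),\tag{3}$$
where $h_{\rm b}$ is the binary entropy. The bound extends to continuous $Z$ by quantization.

The first lemma is the standard resolvability argument for multiple access wiretap channels [17].

**Lemma 1.** *Suppose a code of length $N$ and rates $R_1,R_2$ has $H(W|\hat W)\le N\epsilon$ and $I(W;Z^N)\le N\lambda$, and meets the power constraints surely. Then $([R_1-\epsilon-\lambda]^+,[R_2-\epsilon-\lambda]^+)\in\mathcal C_s$.*

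*Proof:* Use the code $\ell$ times independently. This gives a memoryless channel with inputs $W_1,W_2$ and outputs $\hat W,Z^N$.

Call user $i$ active if $R_i>\epsilon+\lambda$. An active user draws i.i.d. uniform codewords, indexed by a message of rate $N(R_i-\epsilon-\lambda-2\eta)$ and a dummy index of rate $N(\lambda+\eta)$. An inactive user sends i.i.d. uniform symbols. Since $I(W_{\mathcal I};\hat W)\ge N\sum_{i\in\mathcal I}R_i-N\epsilon$, the MAC coding theorem gives reliability.

Fix the messages. The density of the eavesdropper's output relative to its i.i.d. law is an average of likelihood ratios over the dummy indices. Discard the terms in which the information density of some nonempty set of active users exceeds $\ell N(\lambda+\eta/2)$. The per-letter densities are bounded above and have mean at most $N\lambda$, so by Chernoff's bound the discarded mass is exponentially small.

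Grouping pairs of the remaining terms by the dummy indices they share bounds the variance by $3\cdot2^{-\ell N\eta/2}$. The expected total variation is thus exponentially small in $\ell$, and (3) gives strong secrecy. ∎

### Proof of Theorem 1

We may assume $r(D)>0$. Shrink $\rho$ slightly, shrink the other rates by a slightly larger proportion, and enlarge $\lambda$ slightly. Then (1f) is strict, and each inequality in (1a)–(1d) is strict or has left side zero.

Let $\eta>0$ be small compared with these margins, let $r_*$ be a large constant, and put $\tau_i=H(K_i|D,Y,Q)+\eta$. We use $B$ blocks of length $n$ and ignore rounding.

**Code Construction:** The indices in a block, with their rates, are:

- a state $(m,\theta)$, each part of rate $r_*$;
- fresh indices $m_i,l_i,\tilde m_i$, of rates $r_{ij},r_{i0},\tilde r_i$;
- a public index $p$, of rate $\rho$;
- a uniform auxiliary key $\chi$, of rate $\lambda$.

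For now the three legitimate parties know $\chi$, and the users share a uniform initial state. These resources are removed at the end.

Independently for each block, draw superposition codebooks
$$Q^n(p),\quad U^n(m),\quad S^n(m,\theta),\quad V_i^n(m,m_i),\quad T_i^n(m,m_i,l_i),\quad A_i^n(m,\theta,m_i,\tilde m_i)$$
from the given conditional laws. Also draw independent uniformly random hash functions, which define
$$m^+=\phi_U(\chi,m,m_1,m_2),\qquad \theta^+=\phi_S(\chi,m,m_1,m_2,\theta,\tilde m_1,\tilde m_2),$$
$$\pi_i^+=\phi_i(\chi,m,m_1,m_2,l_i,K_i^n),\qquad p^+=\phi_G(G^n).$$
Here $\pi_i^+$ is a pad of $n\kappa_i$ bits. The values marked $+$ are used in the next block. In the first block, $p=1$ and the pads are private uniform strings.

**Encoding:** User $i$ appends $n\tau_i$ zeros to $n(\kappa_i-\tau_i)$ message bits and adds its pad $\pi_i$ modulo 2. The result forms the first $n\kappa_i$ bits of $(m_i,l_i)$, as (1e) permits. In the first block, or if $\kappa_i\le\tau_i$, the pad is added to zeros only.

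The other bits of $(m_i,l_i)$ and the index $\tilde m_i$ are fresh and uniform, and $\Xi_i^n$ is i.i.d. The inputs are computed letter by letter. A user whose block would violate its power constraint sends zeros.

After block $B$, the final $m^+$ and $p^+$ are sent by an ordinary channel code in $O(n)$ channel uses, with a constant independent of $B$. If $\rho>0$, user 2 can do this alone, because $I(Q;Y)>0$. Otherwise $I(D;Y|Q)>0$ by (1c), and the users send $m^+$ jointly.

**Decoding:** After each block, user $j$ decodes $(m_i,\tilde m_i)$ and computes the next state and its next pad. User 1 first decodes $p$, unless $r_{21}=\tilde r_2=0$, in which case it has nothing to decode.

The receiver decodes each $p$ directly and then works backward. Knowing $m^+$ and $p^+$, it looks for the unique $(m,m_1,m_2,l_1,l_2)$ that reproduces both hashes and is typical with $(Y^n,Q^n)$. Typical means that the relevant information densities are within $n\eta$ of their means.

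If user $i$ sends a message, the last $n\tau_i$ bits of $\pi_i^+$ appear unchanged in the next block's indices. They are a random hash of $K_i^n$, from which the receiver recovers $K_i^n$ by Slepian–Wolf decoding. It then computes the whole pad and decrypts.

**Error Analysis:** Consider the ideal system in which each user is told its partner's indices and no block is replaced by zeros. A block's codebooks are independent of its indices, so the transmitted variables are i.i.d. with the prescribed law.

By (1a), (1d) and the law of large numbers, user decoding errors, errors in $p$ and power violations have vanishing probability. The real and ideal systems therefore agree with probability $1-o(1)$. The receiver's wrong candidates are of three kinds.

1. *Wrong $m$.* There are at most $2^{n(r_*+r(D))}$ candidates. Each passes $\phi_U$ with probability $2^{-nr_*}$, and its codewords are independent of the true ones. If its $G$-sequence differs from the true one, it passes $\phi_G$ and is typical with probability at most $2^{-n(\rho+I(D;Y|Q)-\eta)}$. The probability that it has the true $G$-sequence and is typical is at most $2^{-n(I(D;Y,G|Q)-\eta)}$. Since $I(D;Y,G|Q)=I(D;Y|Q)+H(G|Y,Q)$, condition (1c) suffices.
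2. *Correct $m$, wrong $(m_1,m_2)$.* At most $2^{nr(D)}$ candidates each pass $\phi_U$ with probability $2^{-nr_*}$.
3. *Only $l_1$ or $l_2$ wrong, or both.* These are excluded by (1b).

Slepian–Wolf decoding succeeds because $\tau_i>H(K_i|D,Y,Q)$.

**Equivocation:** The argument is in the spirit of [18]. Consider one ideal block in which
$$x=(\chi,m,\theta,m_1,m_2,l_1,l_2,\tilde m_1,\tilde m_2)$$
is uniform on its range, of size $M_x$. Let $\mathfrak F$ consist of the block's codebooks and hashes, except the $Q$-codebook and $\phi_G$. Let $\Phi=(m^+,\theta^+,\pi_1^+,\pi_2^+)$, with range of size $M_\Phi$. We claim that
$$\big\|P_{\mathfrak F\Phi\tilde Z^n}-P_{\mathfrak F}\times\mathrm{Unif}\times P_{\tilde Z}^n\big\|_{\rm TV}\to0.\tag{4}$$

Let $c(x)$ be the eight codewords selected by $x$. For a subset $\mathcal S$ of them, let $\psi(k_{\mathcal I},z|c_{\mathcal S})$ be the conditional density of $(K_{\mathcal I}^n,\tilde Z^n)$ under the i.i.d. law, relative to counting measure times $P_{\tilde Z}^n$. Call $(c,k,z)$ *good* if, for all $\mathcal S$ and $\mathcal I$,
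$$\tfrac1n\log\psi(k_{\mathcal I},z|c_{\mathcal S})\le I(\mathcal S,K_{\mathcal I};\tilde Z)-H(K_{\mathcal I}|\mathcal S)+\eta .$$
Without $\eta$, the right side is the mean of the left side. So the true triple is good with probability $1-o(1)$.

Given $\mathfrak F$, the density of $(\Phi,\tilde Z^n)$ at $(\varphi,z)$ relative to $\mathrm{Unif}\times P_{\tilde Z}^n$ is
$$\Lambda=\frac{M_\Phi}{M_x}\sum_{x,k}\psi(k,z|c(x))\,\mathbf 1\{\Phi(x,k)=\varphi\},\qquad \mathsf E\Lambda=1 .$$
Let $\Lambda'$ be the sum over the good terms. The integral of $\mathsf E(\Lambda-\Lambda')$ tends to zero, so it suffices to show that $\operatorname{Var}\Lambda'\to0$ uniformly.

Terms $(x,k)$ and $(x',k')$ with $m\ne m'$ are independent. For $m=m'$, let $\mathcal S$ be the set of codewords with the same address in both terms. Let $r_{\rm h}$ be the total output rate of the hashes with the same argument, and let $\mathcal I$ index the pads among those hashes.

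Condition on a good first term, average over the unshared codewords and hash values, and sum over the $k'$ of this pattern. The second term becomes at most $2^{nr_{\rm h}}\psi(k_{\mathcal I},z|c_{\mathcal S})/M_x$. Since $\mathsf E\Lambda'\le1$, each of the finitely many patterns contributes at most $2^{n\xi}$ to the variance, where
$$\xi=r_{\rm h}-(\text{total rate of the indices required to agree})+I(\mathcal S,K_{\mathcal I};\tilde Z)-H(K_{\mathcal I}|\mathcal S)+\eta .$$

If $(\chi,m_1,m_2)\ne(\chi',m_1',m_2')$, then $r_{\rm h}=0$ while $m$ agrees, so $\xi<0$ for large $r_*$. Otherwise put $\mathcal J=\{i:l_i=l_i'\}\supseteq\mathcal I$. There are three possibilities.

- If $\theta\ne\theta'$, then $\mathcal S=D_{\mathcal J}$ and $r_{\rm h}=r_*+\sum_{i\in\mathcal I}\kappa_i$. The agreeing rate is $\lambda+r_*+r(D_{\mathcal J})$, so $\xi<0$ by (1f).
- If $(\theta,\tilde m_1,\tilde m_2)$ agrees, then $\mathcal S=D^+_{\mathcal J}$ and $r_{\rm h}=2r_*+\sum_{i\in\mathcal I}\kappa_i$. The agreeing rate is $\lambda+2r_*+r(D^+_{\mathcal J})$, and (1f) applies again.
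- If $\theta$ agrees but $(\tilde m_1,\tilde m_2)$ does not, then $r_{\rm h}\le r_*+\kappa_1+\kappa_2$. The agreeing rate is at least $2r_*$, so $\xi<0$ for large $r_*$.

This proves (4).

If a block's state and pads are uniform and independent of the earlier $(\mathfrak F,\tilde Z^n)$, then so is its tuple $x$, for every message. Its $Q^n$ is i.i.d. and independent of the past, whatever $p$ is. Apply (4) $B$ times. For every message, the joint law of all the $(\mathfrak F,\tilde Z^n)$ is then within $o(1)$ of one fixed product law.

The $Q$-codebooks and the maps $\phi_G$ can be generated from the $\tilde Z^n$ alone. Draw the maps, compute the indices $p$, place the observed $Q^n$ at these addresses, and fill the other addresses independently. Hence (3) shows that the $B$ blocks leak $o(n)$ bits, given all codebooks and hashes.

Now reveal the keys $\chi$, the initial state and the terminal indices to the eavesdropper. The leakage grows by at most their entropy, which is $nB\lambda+O(n)$. By Markov's inequality, we can fix the codebooks, hashes, keys $\chi$ and initial state so that the error probability vanishes and the leakage is at most $nB\lambda+O(n)$.

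The resulting code uses no shared randomness. Its rates are $[\kappa_i-\tau_i]^+-O(1/B)$, and its leakage rate is at most $\lambda+O(1/B)$. Apply Lemma 1, and let $B\to\infty$ and $\eta\to0$. ∎

### Proof of Theorem 3

Normalize the inputs to unit power. Divide $Z$ by $\sqrt\nu$ and add independent noise to restore unit noise variance. This cannot increase the leakage, so we may take $Z=b_1X_1+b_2X_2+N'$.

We first make the inputs deterministic functions of two independent seeds. For this we represent the feedback noise by the layered dithered quantizer of [19].

For each link and time, independently draw a radius $\varrho$ from the chi distribution with three degrees of freedom. Draw also a grid of spacing $2\varrho$ with a uniform offset. Let $Y_{j,t}$ be the grid point nearest to $c_iX_{i,t}$. Given $\varrho$, the inputs and the past, the error is uniform on $[-\varrho,\varrho]$. Averaged over $\varrho$ it is standard normal, so the channel law is unchanged.

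Let $\Psi_j$ consist of $W_j$, the private randomness of user $j$, and all grids of its incoming link. Then $\Psi_1$ and $\Psi_2$ are independent, and together they determine both input sequences.

**Lemma 2.** *Let $\Upsilon,\Upsilon'$ be disjoint subtuples of $(Y,Z)$, where $\Upsilon$ may be empty. Let $x$ and $y$ be the sums of the squared gains of $X_i$ in $\Upsilon$ and $\Upsilon'$, respectively. Then*
$$I(\Psi_i;\Upsilon'^{\,n}|\Psi_j,\Upsilon^n)\le n\Gamma_i(x,y).$$

*Proof:* The left side is at most
$$\sum_tI\big(\Psi_i;Y_{j,t},\Upsilon'_t\,\big|\,\Psi_j,\Upsilon^n,Y_j^{t-1},\Upsilon'^{\,t-1}\big).$$
The conditioning determines $X_{j,t}$ and the grid at time $t$. Subtract the contribution of $X_{j,t}$ from $\Upsilon_t$ and $\Upsilon'_t$ to get $\bar\Upsilon$ and $\bar\Upsilon'$. The $t$-th term is at most
$$H(Y_{j,t}|\text{grid},\bar\Upsilon)+h(\bar\Upsilon'|Y_{j,t},\bar\Upsilon)-h(\text{noise in }\bar\Upsilon').$$

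Given $\varrho$, the value of $Y_{j,t}$ specifies both the offset and the grid point. The offset is uniform on an interval of length $2\varrho$ and independent of $\bar\Upsilon$. Hence
$$H(Y_{j,t}|\text{grid},\bar\Upsilon)=h(Y_{j,t}|\varrho,\bar\Upsilon)-\mathsf E\log2\varrho\le h(Y_{j,t}|\bar\Upsilon)-\mathsf E\log2\varrho .$$

The components of $(Y_{j,t},\bar\Upsilon',\bar\Upsilon)$ are multiples of $X_{i,t}$ plus independent standard normal noises. With $P_{(t)}=\mathsf EX_{i,t}^2$, the Gaussian bound on conditional entropy shows that the $t$-th term is at most
$$C\Big(\frac{(y+c_i^2)P_{(t)}}{1+xP_{(t)}}\Big)+\tfrac12\log2\pi e-\mathsf E\log2\varrho .$$
We have $\mathsf E\ln\varrho^2=2-\gamma_{\rm Euler}-\ln2$, so the last two terms total less than $0.53$. The first is concave and increasing in $P_{(t)}$, and averaging over $t$ finishes the proof. ∎

Below we drop the superscript $n$ and all $o(n)$ terms, and write $\Psi=(\Psi_1,\Psi_2)$. The steps are feedback analogues of the "secrecy penalty" and "role of a helper" arguments of [10]. Fano's inequality, secrecy and the independence of the seeds give
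$$nR_i\le I(\Psi_i;Y)\le I(\Psi_i;Y|\Psi_j),$$
$$nR_i\le I(W_i;Y,\Psi_j|Z)\le I(\Psi_j;Z|\Psi_i)+I(\Psi_i;Y|\Psi_j,Z),$$
$$n(R_1+R_2)\le I(\Psi;Y|Z)\le I(\Psi_j;Y,Z|\Psi_i)+I(\Psi_i;Y|\Psi_j,Z).\tag{5}$$
Adding $nR_i\le I(\Psi;Y)-I(\Psi_j;Y|\Psi_i)$ to (5) yields
$$n(2R_i+R_j)\le I(\Psi;Y)+I(\Psi_j;Z|\Psi_i,Y)+I(\Psi_i;Y|\Psi_j,Z).\tag{6}$$
Lemma 2 and the bound $I(\Psi;Y)\le nC((a_1+a_2)^2)$ now give (2a)–(2d).

For (2e), put $\mathbf a=(a_1,a_2)$ and $\mathbf b=(b_1,b_2)$. The time-averaged second-moment matrix of the inputs is at most twice the identity. So for every real $\zeta$,
$$I(\Psi;Y|Z)\le\sum_t\big[h(Y_t-\zeta Z_t)-h(N_t)\big]\le\tfrac n2\log\big(1+\zeta^2+2\|\mathbf a-\zeta\mathbf b\|^2\big).$$
Minimizing over $\zeta$ gives (2e). ∎

### Proof of Theorem 2

**Achievability:** Let all nonconstant auxiliary variables be independent and uniform on $\mathbb Z_3$, and let unspecified rates be zero. Over three uses, send
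$$X_1=(A_1,\ V_1+S,\ U),\qquad X_2=(A_2,\ V_2-S,\ U).$$
Then $I(D;Y)=2$, $I(D;Z)=0$ and $I(D,S,A_1,A_2;Z)=2$. Thus $r_{ij}=\tilde r_i=\kappa_i=1$ satisfies (1a)–(1f) and gives $(1/3,1/3)$.

Over two uses, send $X_i=(V_i,U)$. Then $I(D;Y)=2$ and $I(D;Z)=1$, so $r_{12}=r_{21}=\kappa_1=1$ gives $(1/2,0)$. Symmetry and time sharing give the rest of the region.

**Converse:** Let $\Psi_i$ be the message and private randomness of user $i$. The derivation of (6) applies. One seed and either output sequence determine both input sequences recursively. The last two terms of (6) therefore vanish, and the first is at most $n$.

**The Earlier Region:** By Section IV-A, it suffices to treat (1a)–(1f) with $S,A_i,Q,G,K_i$ constant and $\lambda=0$. Put
$$v=H(X_1|D)+H(X_2|D),\qquad y=H(Y|D),\qquad z=H(Z|D).$$
Conditions (1a) and (1b) give $r_{ij}+r_{i0}\le H(X_i|U)-H(X_i|D)$, and we have $H(X_i|U)\le H(Z)$. So $r(D)\le2H(Z)-v$. By (1c), also $r(D)\le1-y$. Condition (1f) now bounds the sum rate $R$ by
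$$R\le H(Z)-v+z,\qquad R\le1-y-H(Z)+z .$$
Since $z\le v$ and $z\le H(Z)$, it follows that $2R\le1-y+z$ and $R\le1-y$.

The sum–difference inequality [20] states that
$$H(X-X')\le3H(X+X')-H(X)-H(X')$$
for independent variables in a finite abelian group. Applied conditionally on $D$, it gives $3y\ge z+v\ge2z$. Hence $2R\le1+z/3$ and $R\le1-2z/3$, so $5R\le3$. ∎

### Proof of Theorem 4

In this proof $O(1)$ is bounded by an absolute constant, and $\approx,\lesssim,\gtrsim$ hold up to such a term. Inputs are normalized to unit power.

**Levels:** Write $\langle x\rangle=\log\max\{1,|x|\}$ and put
$$\alpha_i=\langle a_i\rangle,\qquad\beta_i=\langle b_i\rangle,\qquad\gamma_i=\langle c_i\rangle,\qquad L_i=\max\{\alpha_i,\gamma_i\}.$$
The definition of $\nu$ gives $\beta_i\le L_i$. Put
$$\mu_i=L_i-\beta_i,\qquad\omega_i=L_i-\alpha_i,\qquad\alpha=\alpha_2\ge\alpha_1,\qquad\beta=\max_i\beta_i,$$
$$\delta=\max\{\alpha,\beta,\langle\Delta\rangle\},\qquad\sigma=\delta-\beta\in[0,\alpha].$$
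After subtracting $O(1)$ from each rate, stopping at zero, (2a)–(2e) imply the following, where $R=R_1+R_2$:
$$R_i\le L_i,\quad R_i\le\mu_i+\max\{\beta_j,\gamma_j\},\quad R\le\mu_i+L_j,\quad R+R_i\le\alpha+\mu_i+\omega_j,\quad R\le\sigma.\tag{7}$$
Fix such a pair.

**Rate Splitting:** Define
$$e_i=[R_i-\mu_i]^+,\qquad E=e_1+e_2,\qquad f_i=R_i+e_j,$$
$$J=\min_i[e_j-\omega_i]^+,\qquad d_i=\min\{e_j,\omega_i+J\},\qquad F=d_1+d_2-J .$$
Here $e_i$ is the part of $R_i$ that does not fit below the eavesdropper's noise. User $i$ sends fresh data at rate $f_i$, of which the receiver leaves $d_i$ undecoded.

Since $f_i=\max\{R_i,R-\mu_j\}$ and $e_j-d_i=[e_j-\omega_i]^+-J$, the definitions and (7) give
$$f_i\le\min\{L_i,R\},\qquad f_i-\mu_i\le E\ \text{ with equality if }e_i>0,\tag{8}$$
$$[d_i-\omega_i]^+=J\le d_i\le F\le E,\qquad J\le\min\{R_1,R_2\},\qquad f_i-d_i\ge R_i,\tag{9}$$
$$E-F=\max_i[e_j-\omega_i]^+\le\alpha-R,\qquad\sum_i(f_i-d_i)=R+E-F-J.\tag{10}$$

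We also have the alternative
$$\alpha+\beta_1\le\delta+1\qquad\text{or}\qquad\alpha-\beta_2\le\alpha_1-\beta_1+1.\tag{11}$$
The first inequality is immediate if $a_2<1$ or $b_1<1$. Otherwise (11) follows from $a_2b_1\le|\Delta|+a_1b_2$. We deduce that
$$E\le\delta-\alpha+1.\tag{12}$$
Indeed, if $e_2>0$, then $E\le R-\mu_2\le\sigma-\alpha+\beta_2\le\delta-\alpha$. If $e_2=0<e_1$, then $E=R_1-\mu_1$ is at most $\beta_1$ and at most $\sigma-(\alpha_1-\beta_1)$, and (11) gives (12). The case $E=0$ is trivial.

**Signals:** There is a vector $\mathbf u\in[-1,1]^2$ with $\langle\mathbf a\cdot\mathbf u\rangle=\sigma$ and $\langle\mathbf b\cdot\mathbf u\rangle=0$. Take $2^{-\beta}(b_2,-b_1)$, $2^{-\beta}(0,1)$ or $0$, according as $\delta$ equals $\langle\Delta\rangle$, $\alpha$ or $\beta$. Exchanging the roles of $\mathbf a$ and $\mathbf b$ and scaling down, we get $\mathbf s\in[-1,1]^2$ with $\langle\mathbf a\cdot\mathbf s\rangle=0$ and $\langle\mathbf b\cdot\mathbf s\rangle=\min\{F,\delta-\alpha\}$. By (12), this last value is within 1 of $F$.

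With independent standard normal components, let
$$X_i=\tfrac13\Big(u_iU+s_iS+2^{f_i-L_i}V_i+2^{d_i-L_i}A_i+2^{-L_i}\Xi_i+\mathbf 1\{i=2\}\,Q\Big).\tag{13}$$
Then $\mathsf EX_i^2<1$. At each of $Y$, $Y_j$ and $Z/\sqrt\nu$, the channel noise together with the $\Xi$ terms has variance in $[1/9,2]$. For $Z/\sqrt\nu$ this follows from the definition of $\nu$.

The *level* of a component at an output is $\langle\cdot\rangle$ of its coefficient there, ignoring the factor $1/3$.

| Component | at $Y$ | at $Z/\sqrt\nu$ | at the partner |
|---|---|---|---|
| $Q$ | $\alpha$ | not needed | $\gamma_2$ |
| $U$ | $\sigma$ | $0$ | known |
| $S$ | $0$ | $\approx F$ | known |
| $V_i$ | $[f_i-\omega_i]^+\le\sigma$ | $[f_i-\mu_i]^+$, with maximum $E$ | $[f_i-L_i+\gamma_i]^+$ |
| $A_i$ | $J$ | $\le F$ | $[d_i-L_i+\gamma_i]^+$ |

For disjoint sets $\mathcal E,\mathcal F$ of components, the Gaussian formula gives
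$$I(\mathcal E;\text{output}|\mathcal F)\approx(\text{largest level outside }\mathcal F)-(\text{largest level outside }\mathcal E\cup\mathcal F),$$
where an empty maximum is zero. We use two elementary facts about rounding. A Gaussian variable with standard deviation $x$ and any mean has an integer part of entropy $\approx\langle x\rangle$. Also, $H(\lfloor\xi\rfloor\,|\,\xi')\approx0$ whenever $\mathsf E(\xi-\xi')^2=O(1)$.

Let $G$ be the integer part of $2^{-F}$ times the contribution of $V_1,V_2$ to $Z/\sqrt\nu$. Let $K$ be the integer part of the contribution of $A_1,A_2$ to $Y$. The table gives $I(G;Y|Q)\le I(V_1,V_2;Y|Q)\approx0$, and therefore
$$H(G|Y,Q)\approx E-F,\qquad H(G|Z,Q)\approx0,\qquad H(K|A_1)\approx J,\qquad H(K|D,Y,Q)\approx0.\tag{14}$$
Since $H(G|Z,Q)\approx0$, it also gives
$$I(U,V_1,V_2,A_1,A_2;\tilde Z)\lesssim E-F,\qquad I(U,S,V_1,V_2,A_1,A_2;\tilde Z)\lesssim E.\tag{15}$$

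**Verification:** Assume for now that $\gamma_1=L_1$. We check (1a)–(1f) up to $O(1)$, with
$$\kappa_i=R_i,\qquad\lambda=0,\qquad r_{12}=f_1-d_1,\qquad\tilde r_1=d_1,\qquad r_{10}=0 .$$
Conditions (1a) and (1e) for user 1 follow from the table and (9). There are three cases.

*Case 1: $\gamma_2\ge\alpha_2$.* Use (13) with $T_1,T_2$ constant and $K_1=K_2=K$. Put $r_{21}=f_2-d_2$, $\tilde r_2=d_2$, $r_{20}=0$ and $\rho=\alpha-\sigma$.

Conditions (1a) and (1e) for user 2 hold as for user 1, and (1b) is trivial. For (1d), $I(Q;Y)\approx\alpha-\sigma$ and $I(Q;Y_1|O_1)\approx L_2-f_2\ge\alpha-\sigma$. By (10), (14) and $R\le\sigma$, the right side of (1c) is
$$\approx\sigma-J+\min\{\alpha-\sigma,E-F\}\ \ge\ R+E-F-J=r(D).\tag{16}$$

For (1f) with $\mathcal S=D_{\mathcal J}$, (10) and (15) give $r(\mathcal S)-I(\mathcal S,K;\tilde Z)\gtrsim R-J\ge0$. This settles $\mathcal I=\varnothing$. If $\mathcal I\ne\varnothing$, the term $H(K|\mathcal S)\gtrsim J$ supplies the rest. For $\mathcal S=D^+_{\mathcal J}$, we have $r(\mathcal S)=R+E$ and the mutual information is $\lesssim E$.

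*Case 2: $\gamma_2<\alpha_2$ and $E\le\beta_2$.* Now $\omega_2=0$ and $d_2=J$. In (13), and in the definition of $G$, replace the term $2^{f_2-L_2}V_2$ by $2^{E-\beta_2}T_2$. Regard the component $A_2$ as part of the local noise $\Xi_2$, so that the variables $V_2,A_2,T_1$ of Theorem 1 are constant. Take $K_1$ constant, $K_2=K$, $r_{21}=\tilde r_2=0$, $r_{20}=f_2-J$ and $\rho=\alpha-\sigma$.

The component $T_2$ has level $E$ at the eavesdropper and level $\mu_2+E\ge f_2$ at the receiver. We claim that $\mu_2+E\le\sigma+2$.

- If $e_2>0$, then $\mu_2+E=f_2\le R\le\sigma$.
- If $e_2=0$, then $E\le\min\{\beta_1,\beta_2\}$. Under the first alternative in (11), $\mu_2+E\le\alpha+\beta_1-\beta\le\sigma+1$. Under the second, $\beta\le\beta_2+1$, and (12) gives the claim.

Therefore (14)–(16) and $I(Q;Y)\approx\rho$ still hold, with $T_2$ in place of $V_2$. This gives (1c) and (1d). Condition (1b) holds because $I(T_2;Y|U,V_1,Q)\approx\mu_2+E-J\ge r_{20}$, and (1e) follows from (9).

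For (1f), suppose first that $2\notin\mathcal J$. Then $T_2$ masks everything else at the eavesdropper, so $I(\mathcal S;\tilde Z)\approx0$, while $r(\mathcal S)\ge R_1$.

If $2\in\mathcal J$, then $r(D_{\mathcal J})=R+E-F-J$ and $r(D^+_{\mathcal J})=R+E-J$. For both sets, (15) gives $r(\mathcal S)-I(\mathcal S,K;\tilde Z)\gtrsim R-J\ge R_1$. This settles $2\notin\mathcal I$. If $2\in\mathcal I$, add $H(K|\mathcal S)\approx J$.

*Case 3: $\gamma_2<\alpha_2$ and $E>\beta_2$.* By (8), $e_2=0$. Hence $J=d_1=d_2=F=0$, and (7) gives $E=R_1-\mu_1\le\gamma_2$. Send
$$X_1=\tfrac13\big(2^{R_1-L_1}V_1+2^{-L_1}\Xi_1\big),\qquad X_2=\tfrac13\big(V_2+2^{R_2-\alpha}T_2+2^{-\alpha}\Xi_2\big),$$
with all other auxiliary variables constant. Put $r_{21}=E$, $r_{20}=R_2$ and $\tilde r_2=\rho=0$. Conditions (1d) and (1e) are immediate, and the others follow from these estimates:

- (1a): $I(V_2;Y_1|O_1)\approx\min\{\gamma_2,\alpha-R_2\}\ge E$, by (8).
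- (1b): $I(T_2;Y|V_1,V_2)\approx R_2$.
- (1c): $I(D;Y)\approx\alpha\ge R+E$, by (10).
- (1f): $I(D;Z)\lesssim E$ and $r(D_{\mathcal J})\ge E+\sum_{i\in\mathcal J}R_i$.

**Removing the Assumption and the Constants:** In general, put
$$\Delta_0=L_1-\gamma_1\le\tfrac12\log\max\{1,h_1/h_{12}\}.$$
Only condition (1a) for user 1 used $\Delta_0=0$. By the table, it holds up to $O(1)$ if we take
$$\tilde r_1=[d_1-\Delta_0]^+,\qquad r_{12}+\tilde r_1=[f_1-\Delta_0]^+ .$$
This lowers $r_{12}$ and each $r(\mathcal S)$ by an amount in $[0,\Delta_0]$. So we may take $\kappa_1=[R_1-\Delta_0]^+$ and $\lambda=\Delta_0$.

Finally, subtract suitable absolute constants from $\rho$, then from the rates $r_{ij},r_{i0},\tilde r_i$, and then from the $\kappa_i$, always stopping at zero. This makes (1a)–(1e) exact. Adding an absolute constant to $\lambda$ makes (1f) exact.

In every case $H(K_i|D,Y,Q)=O(1)$. Theorem 1 therefore achieves the rates $[R_i-2\Delta_0-O(1)]^+$. ∎
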